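# OPTIMAL CHOICE OF THE NOISE IN A MULTIPLICATIVE MASKING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidential positive values $X_i$ are often released as $Y_i=X_iU_i$, for instance with $U_i$ uniform on $[1-a,1+a]$. We ask which law of $U_i$, known to the analyst and allowed to depend on the sample size $n$, gives the best estimators. Errors are measured in $\mathbb L^2$ on the logarithmic scale, where the density has Sobolev regularity $s>1/2$. An arbitrarily small ripple on the uniform density, preserving its support and mean, improves the minimax rate from $n^{-2s/(2s+3)}$ to $n^{-2s/(2s+2)}$ for the density, and from $n^{-(2s+2)/(2s+3)}$ to $(\log n)^2/n$ for the survival function. No uniformly bounded sequence of noise densities on $[1-a,1+a]$ gives better rates. Under a small enough quadratic budget for the ripple, we find the exact constants. We then compare noise multiplication with all interactive $\varepsilon$-locally differentially private protocols, for data in a box and with unbounded noise. On every Fourier ellipsoid with summable inverse weights, the ratio of the two minimax integrated squared errors for the density tends to one.

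**AMS Subject Classification** 62G07, 62C20, 68P27

**Keywords.** Data masking. Deconvolution. Exact minimax constant. Local differential privacy. Multiplicative noise.

## 1. Introduction

An agency holds independent positive values $X_1,\dots,X_n$, with density $f$ and survival function $\overline F$, and publishes

$$Y_i=X_iU_i,\qquad i=1,\dots,n. \tag{1.1}$$

The factors $U_i$ are positive, i.i.d. and independent of the $X_i$. Their law is public.

Comte and Dion [2016] study this model when $U_i$ is uniform on $[1-a,1+a]$, $0<a<1$. They construct adaptive estimators of $f$ and $\overline F$, and propose the scheme as a way to protect individuals while keeping the distribution recoverable. The loss of accuracy is substantial. As they point out, even $\overline F$ is estimated at a nonparametric rate.

In data masking, however, the noise is chosen by the agency. This raises two questions. For a given distortion and a given protection, which noise is best? And does one lose anything by using noise multiplication instead of a more elaborate privacy mechanism?

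Deconvolution theory usually takes the noise as given. The rates are then governed by the decay of $\mathbb E[U^{it}]$; see Fan [1991] for the additive model, and Belomestny and Goldenshluger [2020] and Brenner Miguel et al. [2021] for (1.1). In disclosure control, Nayak et al. [2011] discuss the choice of the noise through prediction variances, and Sinha et al. [2011] study the recovery of quantiles.

The second question has been considered under local differential privacy. Duchi et al. [2018] show that the private minimax rate for a density of regularity $s$ is $n^{-2s/(2s+2)}$. They reach it by releasing a randomized vector of basis coefficients, and observe that Laplace noise added directly to the data cannot beat $n^{-2s/(2s+5)}$. Butucea et al. [2020] relate the private problem to deconvolution and do not exclude direct noise addition, but their mechanisms also act on coefficients. The analyses of direct perturbation by Farokhi [2020] and Xiong et al. [2026] concern Laplace noise. For the distribution function, Liu et al. [2026] obtain the private rate $(\log n)^2/n$ with a hierarchical mechanism.

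We show that the slow rates of direct perturbation come from the shape of the usual noise densities. Our results are for quadratic losses on the logarithmic scale.

1. We multiply the uniform density by a ripple of increasing frequency, with values in $[1-\eta,1+\eta]$. At high frequencies, $|\mathbb E[U^{it}]|^2$ can then be made to nearly dominate any regular profile allowed by Parseval's identity and by the energy of such a ripple (Theorem 2.1).

2. For Sobolev regularity $s>1/2$, we minimize the risk jointly over the noise and the estimator, with no restriction on the support of $X$. The rates are $n^{-s/(s+1)}$ for the density and $(\log n)^2/n$ for the survival function. The constants are exact when the squared norm of the perturbation is limited to $\Delta\le\eta^2/(4a)$ (Theorems 2.2 and 2.4). If the noise must be chosen without knowing $s$, the density rate becomes $(\log n/n)^{s/(s+1)}$ (Theorem 2.3).

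3. For data in a box of any dimension, and any Fourier ellipsoid with summable inverse weights, $\varepsilon$-private noise multiplication asymptotically attains the minimax integrated squared error of all interactive $\varepsilon$-private protocols, constant included (Theorem 3.1). For the univariate Sobolev rate alone, a ripple on Laplace noise suffices (Corollary 3.2).

Several ideas are borrowed. Frequency sweeps with a prescribed envelope and spectrum come from radar design (Fowle [1964]). Coding a uniform blur to ease its inversion is the principle of coded exposure photography (Raskar et al. [2006]). On the circle, de Leeuw et al. [1977] proved that the Fourier coefficients of a bounded function can dominate any square summable sequence. On finite alphabets, optimal private mechanisms built from block designs and difference sets are studied by Park et al. [2024]. Our exact constants use the method of Pinsker [1980]. Our lower bounds combine the van Trees inequality with a bound on the trace of the Fisher information, as do Barnes et al. [2020] and, for the squared logarithm, Liu et al. [2026]. A logarithmic cost of adaptation under privacy constraints is also found by Cai et al. [2025].

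Section 2 constructs the noise and treats the density, model selection and the survival function. Section 3 makes the comparison with general private protocols. The proofs are in Section 4, and the Appendix states three classical tools.

## 2. Choice of the noise for density and survival function estimation

### 2.1. Notations

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $h^*(t)=\int e^{itv}h(v)dv$. Taking logarithms in (1.1) gives

$$Z_i=T_i+\xi_i,\qquad Z_i=\log Y_i,\quad T_i=\log X_i,\quad \xi_i=\log U_i .$$

Let $p(v)=e^vf(e^v)$ and $S(v)=\overline F(e^v)$ be the density and the survival function of $T_1$. Let $g$ be the density of $\xi_1$, so that $g^*(t)=\mathbb E[U_1^{it}]$. We put $\widehat\psi(t)=n^{-1}\sum_j e^{itZ_j}$. The losses are

$$\|\widehat p-p\|^2=\int_0^\infty(\widehat f-f)^2(x)\,x\,dx,\qquad \|\widehat S-S\|^2=\int_0^\infty(\widehat{\overline F}-\overline F)^2(x)\,\frac{dx}{x}.$$

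They do not depend on the unit of measurement. The first is the loss of Section 3 in Comte and Dion [2016]. The Sobolev ball $\mathcal F(s,L)$ is the set of densities $p$ on $\mathbb R$ with

$$|p|_s^2:=\frac1{2\pi}\int|t|^{2s}|p^*(t)|^2dt\le L .$$

The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

### 2.2. Construction of the noise

We start from a reference noise satisfying the following assumption.

**(H)** The density $g_0$ has bounded variation on $\mathbb R$. It is positive and $C^1$ on an interval $J=[v_0,v_1]$. The function $g_0^*$ is real analytic and has no real zero.

Uniform noise on $[1-a,1+a]$ corresponds to

$$g_0(v)=\frac{e^v}{2a}\mathbf 1_J(v),\qquad J=[\log(1-a),\log(1+a)]. \tag{2.1}$$

It satisfies (H), because $1\le(1+t^2)|g_0^*(t)|^2\le a^{-2}$.

For $0<\eta<1$ and $\Delta>0$, let $\mathcal N(\eta,\Delta)$ be the set of densities $g$ such that

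$$|g-g_0|\le\eta\, g_0\mathbf 1_J,\qquad \int e^v(g-g_0)(v)\,dv=0,\qquad \|g-g_0\|^2\le\Delta .$$

In the case (2.1), $U$ still lies in $[1-a,1+a]$ and still has mean one. The protection is also nearly unchanged. By Bayes' formula, whatever an intruder's prior on $X_i$, replacing $g_0$ by $g$ changes each posterior probability given $Y_i$ by a factor of at most $(1+\eta)/(1-\eta)$.

Set $\Delta_\eta=\frac12\eta^2\int_Jg_0^2$, which equals $\eta^2/(4a)$ for uniform noise. The third constraint follows from the first when $\Delta\ge2\Delta_\eta$.

By Parseval's identity, every $g\in\mathcal N(\eta,\Delta)$ satisfies

$$\Big(\frac1\pi\int_t^\infty|g^*|^2\Big)^{1/2}\le\sqrt\Delta+Ct^{-1/2}.$$

Our first result shows that, for $\Delta\le\Delta_\eta$ and regular profiles, this is the only obstruction at high frequencies.

**Theorem 2.1.** *Assume (H). Let $0<\Delta\le\Delta_\eta$, $\kappa\ge1$ and $0<\gamma<1$. There exist $t_1\geq 1$ and $c_1>0$ with the following property. For every $C^1$ function $w$ on $[0,\infty)$ such that*

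$$\frac1\pi\int_0^\infty w\le\Delta,\qquad w(t)\ge\frac{1}{\kappa(1+t)^{3/2}},\qquad |w'(t)|\le\frac{\kappa\, w(t)}{1+t}, \tag{2.2}$$

*there is $g\in\mathcal N(\eta,\Delta)$ with*

$$|g^*(t)|^2\ge(1-\gamma)\,w(|t|)\ \text{ for }|t|\ge t_1,\qquad |g^*(t)|^2\ge c_1\ \text{ for }|t|\le t_1 .$$

Up to small corrections, $g$ equals $g_0(1+\eta\cos\varphi)$ on a subinterval of $J$ and $g_0$ elsewhere. The local frequency $\varphi'$ increases, and it does so slowly at the frequencies where $w$ is large.

In the rest of this section, $g_0$ is the uniform noise (2.1). Lower bounds are proved over the larger set

$$\mathcal A(\Delta)=\{g\text{ density supported by }J:\ \|g-g_0\|^2\le\Delta\}.$$

Any uniformly bounded family of densities for $U$ on $[1-a,1+a]$ corresponds to a subset of some $\mathcal A(\Delta)$.

### 2.3. Optimal risk for density estimation

Define

$$R_n(g,s,L)=\inf_{\widehat p}\sup_{p\in\mathcal F(s,L)}\mathbb E\|\widehat p-p\|^2,$$

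where the infimum is over all estimators based on (1.1) with noise $g$. Put

$$r_n(\Delta)=(s+1)\,L^{\frac1{s+1}}\left(\frac{s}{\pi^2(s+1)^2\,n\Delta}\right)^{\frac s{s+1}} .$$

**Theorem 2.2.** *Let $s>1/2$ and $L>0$.*

*(i) For every $\Delta>0$, $\ \inf_{g\in\mathcal A(\Delta)}R_n(g,s,L)\ge(1-o(1))\,r_n(\Delta)$.*

*(ii) If $0<\Delta\le\eta^2/(4a)$, then $\ \inf_{g\in\mathcal N(\eta,\Delta)}R_n(g,s,L)\sim r_n(\Delta)$.*

The upper bound uses the estimator

$$\widehat p^{\,*}(t)=\big(1-|t/m|^s\big)_+\frac{\widehat\psi(t)}{g^*(t)},\qquad m^{2s+2}=\frac{\pi^2(s+1)^2L\,n\Delta}{s}, \tag{2.3}$$

with a noise whose profile $w$ is nearly proportional to the filter $(1-|t/m|^s)_+$.

For comparison, $R_n(g_0,s,L)$ has the classical order $n^{-2s/(2s+3)}$, as we check in Section 4.5. The exponent therefore improves for every $\eta>0$.

Part (i) with $\Delta=\eta^2/(2a)$ covers all densities within a factor $1\pm\eta$ of the uniform one. Asymptotically, none of them does better with $n$ observations than our noise does with $2n$.

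These statements are asymptotic. Comparing $\Delta/m$ with $|g_0^*(m)|^2$ indicates that the ripple starts to help when the cut-off $m$ exceeds a multiple of $1/(a\eta^2)$.

### 2.4. Model selection with a single noise

The agency does not usually know $s$. For $m\ge2$, consider the profile

$$w_{m,\gamma}(t)=\pi\Delta\left\{\frac{(1-\gamma)(m-1)}{(1+t)(m+t)\log m}+\frac{\gamma}{2(1+t)^{3/2}}\right\}. \tag{2.4}$$

Its first term spreads the energy evenly over the octaves below $m$. It satisfies (2.2) with $\kappa$ independent of $m$.

Let $g_n$ be the noise given by Theorem 2.1 for $\Delta=\Delta_\eta$, $\gamma=1/2$ and $w=w_{n,1/2}$. It depends only on $(n,a,\eta)$, and

$$\Gamma(m):=\sup_{|t|\le m}|g_n^*(t)|^{-2}\le C\,m\log n,\qquad 1\le m\le n. \tag{2.5}$$

Define $\widehat p_m$ by $\widehat p_m^{\,*}=\mathbf 1_{[-m,m]}\widehat\psi/g_n^*$, and select

$$\widehat m=\operatorname*{argmin}_{m\in\{1,\dots,n\}}\{-\|\widehat p_m\|^2+\mathrm{pen}(m)\},\qquad \mathrm{pen}(m)=\frac{16\,m\,\Gamma(m)}{\pi n}.$$

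**Theorem 2.3.** *(i) With the noise $g_n$, for all $s>0$ and $L>0$,*

$$\sup_{p\in\mathcal F(s,L)}\mathbb E\|\widehat p_{\widehat m}-p\|^2=O\big((\log n/n)^{s/(s+1)}\big).$$

*(ii) For all $1/2<s_0<s_1$ and $L,\Delta>0$,*

$$\liminf_{n\to\infty}\ \inf_{g\in\mathcal A(\Delta)}\ \sup_{s\in[s_0,s_1]}\ (n/\log n)^{s/(s+1)}R_n(g,s,L)>0 .$$

In (ii) the estimator may depend on $s$. The logarithm is thus caused by choosing the noise in advance.

### 2.5. Survival function estimation

The Gil-Pelaez inversion formula suggests the estimator

$$\widehat S_m(v)=\frac12+\frac1\pi\int_0^m\operatorname{Im}\Big(e^{-itv}\frac{\widehat\psi(t)}{g^*(t)}\Big)\frac{dt}{t}.$$

Low frequencies require a weak moment condition. Let $\overline R_n(g,s,L)$ be the minimax value of $\mathbb E\|\widehat S-S\|^2$ over the densities $p\in\mathcal F(s,L)$ with $\mathbb E|T_1|\le\log n$.

**Theorem 2.4.** *(i) Let $s>1/2$, $L>0$ and $0<\Delta\le\eta^2/(4a)$. Then*

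$$\inf_{g\in\mathcal N(\eta,\Delta)}\overline R_n(g,s,L)\sim\frac{(\log n)^2}{4\pi^2(s+1)^2\,n\Delta}.$$

*For every $\Delta>0$, the right-hand side is also an asymptotic lower bound for $\inf_{g\in\mathcal A(\Delta)}\overline R_n(g,s,L)$.*

*(ii) With the noise $g_n$ of Section 2.4, every distribution such that $\mathbb E|T_1|\le\log n$, with or without a density, satisfies*

$$\mathbb E\|\widehat S_n-S\|^2\le C(a,\eta)\,\frac{(\log n)^2}{n},\qquad n\ge2 .$$

Under uniform noise, $\overline R_n$ has order $n^{-(2s+2)/(2s+3)}$. The ripple reduces the distance to the parametric rate from a power of $n$ to a squared logarithm. No uniformly bounded sequence of noise densities on $[1-a,1+a]$ removes this last factor.

## 3. Comparison with general private protocols

We now allow $d$ attributes per individual, each lying in a known compact subinterval of $(0,\infty)$. The vector $X_i$ is multiplied coordinatewise by a random vector $U_i$. After an affine change of the logarithms, the model is $Z_i=T_i+\xi_i$ with $T_i\in[0,1)^d$. The results of this section therefore apply to noise addition as well.

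An *$\varepsilon$-private protocol*, for fixed $\varepsilon>0$, produces an output $o$ whose conditional density given the data, with respect to some $\sigma$-finite measure, is

$$\prod_{i=1}^nQ_i(o,T_i),\qquad 0<Q_i(o,t)\le e^\varepsilon Q_i(o,t')\quad\text{for all }t,t'. \tag{3.1}$$

For suitable versions of the densities, this includes the sequentially interactive mechanisms of Duchi et al. [2018]. It also includes protocols that return to each individual over finitely many rounds, with total budget $\varepsilon$. In that case $Q_i$ collects the factors due to the messages of individual $i$.

A noise density $g$ on $\mathbb R^d$ is *$\varepsilon$-private* if $g(v)\le e^\varepsilon g(v')$ whenever $|v-v'|_\infty<1$. Such a noise has unbounded support. Publishing $Y_1,\dots,Y_n$ is then a protocol of the form (3.1).

Let $c_k(p)=\int e^{2\pi ik\cdot t}p(t)dt$. All sums below run over $k\in\mathbb Z^d\setminus\{0\}$. Given even weights $\alpha_k>0$ and $\lambda_k\ge0$, we consider the class and the loss

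$$\mathcal E=\Big\{p\text{ density on }[0,1)^d:\ \sum_k\alpha_k|c_k(p)|^2\le1\Big\},\qquad \sum_k\lambda_k|\widehat c_k-c_k(p)|^2 .$$

Let $R_n^{\rm all}$ be the minimax risk on $\mathcal E$, minimized over all $\varepsilon$-private protocols. Let $R_n^\times$ be the same risk minimized over $\varepsilon$-private noises only. Finally, set $\delta_n=\sup_k\lambda_k/(n+\alpha_k)$.

**Theorem 3.1.** *Assume that $\sum_k1/\alpha_k<\infty$ and that $\lambda_k/\alpha_k\to0$ as $|k|\to\infty$. For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$, $\varepsilon$ and $(\alpha_k)$, such that for all $n$,*

$$R_n^{\rm all}\le R_n^\times\le(1+\gamma)R_n^{\rm all}+C\delta_n .$$

*Moreover $R_n^\times=O(R_n^{\rm all})$. If in addition $(\lambda_k)$ is bounded and $\sum_k\sqrt{\lambda_k}=\infty$, then*

$$\lim_{n\to\infty}R_n^\times/R_n^{\rm all}=1 .$$

The choice $\lambda_k=1$ gives the integrated squared error. The limit then holds on periodic Sobolev balls with $s>d/2$, and on Gevrey and analytic ellipsoids. For $d=1$ it also holds with $\lambda_k=(2\pi k)^{-2}$, which is the squared $\mathbb L^2$ distance between survival functions modulo constants.

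In these problems, neither high-dimensional messages nor interaction improve on a single noisy copy of each record. The theorem concerns translation invariant quadratic losses, and says nothing about a survival probability at one prescribed point.

The noise used for the exact constant is widely spread. For the rate alone, a small change to the usual mechanism is enough.

**Corollary 3.2.** *Let $d=1$ and $\alpha_k=|k|^{2s}/L$ with $s>1/2$. Let $g_0(v)=\frac\varepsilon4e^{-\varepsilon|v|/2}$. For each $n$ there is an $\varepsilon$-private noise $g$, equal to $g_0$ outside $[0,1]$ and satisfying $|g/g_0-1|\le\tanh(\varepsilon/4)$, for which a deconvolution estimator has mean integrated squared error $O(n^{-s/(s+1)})$ uniformly on $\mathcal E$.*

## 4. Proofs

### 4.1. Proof of Theorem 2.1

All estimates in this proof are uniform over the profiles $w$ satisfying (2.2).

*Step 1: the sweep.* Put $A=\eta g_0$ on $J$, and let $t_0\ge1$ be a large constant. For $\tau\ge t_0$, define $v(\tau)$ by

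$$\frac\pi2\int_{v_0}^{v(\tau)}A^2=\int_{t_0}^\tau w .$$

This is possible because $\int_0^\infty w\le\pi\Delta\le\frac\pi2\int_JA^2$. The map $\tau\mapsto v(\tau)$ is an increasing $C^1$ bijection from $[t_0,\infty)$ onto an interval $[v_0,v_\infty)\subset J$, and

$$v'(\tau)=\frac{2w(\tau)}{\pi A(v(\tau))^2}. \tag{4.1}$$

Let $\varphi$ be a primitive of the inverse map, so that $\varphi'(v(\tau))=\tau$. Set $b=A\cos\varphi$ on $[v_0,v_\infty)$ and $b=0$ elsewhere.

Since $\varphi'\ge t_0$ is increasing, van der Corput's inequality (A.1) gives

$$\int b=O(t_0^{-1}),\qquad\int e^vb(v)dv=O(t_0^{-1}),\qquad \|b\|^2=\frac12\int_{v_0}^{v_\infty}A^2+O(t_0^{-1})\le\Delta+O(t_0^{-1}).$$

Hence there are $a_0,a_1=O(t_0^{-1})$ such that $\widetilde b=b+(a_0+a_1e^v)\mathbf 1_J$ is orthogonal to $1$ and $e^v$.

Fix a nonzero smooth real function $\phi$ supported in the interior of $J$, and put $\beta=\phi''+\phi'$. It is also orthogonal to $1$ and $e^v$. Translating $\phi$ by $y$ multiplies $\beta^*(t)$ by $e^{ity}$. We may therefore assume that $\beta^*/g_0^*$ is not real-valued on $\mathbb R$. We look for $g$ of the form

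$$g=g_0+\mu_1(\widetilde b+\mu_2\beta),\qquad(\mu_1,\mu_2)\in\Omega=[1-\gamma/4,1-\gamma/8]\times[0,1/t_0].$$

We fix $t_0$ so large that all these functions belong to $\mathcal N(\eta,\Delta)$.

*Step 2: high frequencies.* We claim that

$$|b^*(t)|^2/w(t)\to1\qquad\text{as }t\to\infty. \tag{4.2}$$

By (2.2), $w\ge2^{-\kappa}w(t)$ on $[t,2t+1]$, so $w(t)\le C/(1+t)$. Put $\zeta=v'(t)^{1/2}$. By (4.1), $\zeta$ has the order of $w(t)^{1/2}$. Thus $\zeta\to0$ and $t\zeta\to\infty$. We have

$$2b^*(t)=\int_{v_0}^{v_\infty}A(v)e^{i(tv-\varphi(v))}dv+\int_{v_0}^{v_\infty}A(v)e^{i(tv+\varphi(v))}dv .$$

The second integral is $O(1/t)=o(\zeta)$ by (A.1).

For the first, fix $R>0$ and let $I=[v(t-R/\zeta),v(t+R/\zeta)]$, which is well defined for large $t$. Outside $I$ we have $|t-\varphi'|\ge R/\zeta$. By (A.1), this region contributes $O(\zeta/R)$.

For $|\tau-t|\le R/\zeta=o(t)$, the last condition in (2.2) gives $w(\tau)/w(t)\to1$. By (4.1), the length of $I$ is then $O(R\zeta)$, which tends to zero. It follows that $A/A(v(t))\to1$ and $\zeta^2\varphi''\to1$ uniformly on $I$. The substitution $v=v(t)+\zeta y$ shows that the integral over $I$ has modulus

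$$\zeta A(v(t))\,\Big|\int_{-R}^Re^{-iy^2/2}dy+o(1)\Big| .$$

As $R\to\infty$, the modulus of the Fresnel integral tends to $\sqrt{2\pi}$. Therefore $|b^*(t)|^2\sim\frac\pi2\zeta^2A(v(t))^2=w(t)$, which is (4.2).

The function $g-\mu_1b$ has uniformly bounded variation, so its Fourier transform is $O(1/t)=o(w(t)^{1/2})$. Also $\mu_1^2\ge1-\gamma/2$. Hence there is $t_1\ge1$ such that $|g^*(t)|^2\ge(1-\gamma)w(|t|)$ for $|t|\ge t_1$ and all $(\mu_1,\mu_2)\in\Omega$.

*Step 3: low frequencies.* For $h\in\mathbb L^2(J)$, let

$$\Psi(h)=\max_{(\mu_1,\mu_2)\in\Omega}\ \min_{|t|\le t_1}\big|g_0^*(t)+\mu_1\big(h^*(t)+\mu_2\beta^*(t)\big)\big| .$$

We show that $\Psi(h)>0$. The function $q=(h^*+\mu_2\beta^*)/g_0^*$ is real analytic. By the choice of $\beta$, its imaginary part vanishes identically for at most one value of $\mu_2$. Choose another value. Then $q$ takes only finitely many real values on $[-t_1,t_1]$. We can thus choose $\mu_1$ so that $1+\mu_1q$ has no zero there.

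Weak convergence in $\mathbb L^2(J)$ implies uniform convergence of the Fourier transforms on $[-t_1,t_1]$. So $\Psi$ is weakly sequentially continuous, and has a positive minimum on each closed ball. All the functions $\widetilde b$ lie in one ball. Taking the parameters that realize $\Psi(\widetilde b)$ gives the constant $c_1$. □

### 4.2. Upper bounds in Theorems 2.2, 2.3 and 2.4

*Theorem 2.2.* Let $\ell(y)=(1-y^s)_+$ for $y\ge0$, so that $\int\ell=s/(s+1)$. By Plancherel's formula, the estimator (2.3) satisfies

$$\mathbb E\|\widehat p-p\|^2\le Lm^{-2s}+\frac1{\pi n}\int_0^m\frac{\ell(t/m)^2}{|g^*(t)|^2}dt. \tag{4.3}$$

Choose a positive $C^1$ function $\omega\ge\ell$ on $[0,\infty)$, proportional to $y^{-2}$ for large $y$, with $\int\omega\le(1+\gamma)\int\ell$. The profile

$$w(t)=\pi\Delta\left\{(1-\gamma)\frac{\omega(t/m)}{m\int\omega}+\frac\gamma{2(1+t)^{3/2}}\right\} \tag{4.4}$$

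satisfies (2.2), with $\kappa$ independent of $m\ge1$. For the noise of Theorem 2.1, the last term of (4.3) is at most

$$\frac{t_1}{\pi c_1n}+\frac{1+\gamma}{(1-\gamma)^2}\,\frac{s^2m^2}{\pi^2(s+1)^2n\Delta}=O(n^{-1})+\frac{1+\gamma}{(1-\gamma)^2}\,sLm^{-2s}.$$

Since $r_n(\Delta)=(s+1)Lm^{-2s}$ and $\gamma$ is arbitrary, the upper bound follows.

*Theorem 2.3 (i).* Let $p_{[m]}=\mathbb E\widehat p_m$ and $W_m=\|\widehat p_m-p_{[m]}\|^2$. Among functions with spectrum in $[-m,m]$, the estimator $\widehat p_m$ minimizes $\|h\|^2-2\langle h,\widehat p_n\rangle$, and the minimum is $-\|\widehat p_m\|^2$. The definition of $\widehat m$ gives, for each $m\le n$,

$$\|\widehat p_{\widehat m}-p\|^2\le\|p_{[m]}-p\|^2+2W_{m\vee\widehat m}^{1/2}\|\widehat p_{\widehat m}-p_{[m]}\|+\mathrm{pen}(m)-\mathrm{pen}(\widehat m).$$

Put $H_k^2=k\Gamma(k)/(\pi n)$, so that $\mathrm{pen}(k)=16H_k^2$. Using $2xy\le4x^2+y^2/4$, we obtain

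$$\|\widehat p_{\widehat m}-p\|^2\le3\|p_{[m]}-p\|^2+4\,\mathrm{pen}(m)+8\sum_{k=1}^n(W_k-4H_k^2)_+ .$$

Now $W_k^{1/2}$ is the supremum of the centred empirical means of the functions

$$z\mapsto\frac1{2\pi}\int\overline{h^*(t)}\,\frac{e^{itz}}{g_n^*(t)}\,dt,$$

where $h$ runs over a countable dense set of real functions of norm one with spectrum in $[-k,k]$. These functions are bounded by $\sqrt nH_k$, their variances are at most $\|g_n\|_\infty\Gamma(k)$, and $\mathbb EW_k\le H_k^2$. Talagrand's inequality (A.2) yields

$$\mathbb E(W_k-4H_k^2)_+\le C\Big(\frac{\Gamma(k)}ne^{-ck}+\frac{k\Gamma(k)}{n^2}e^{-c\sqrt n}\Big).$$

By (2.5), the sum over $k$ is $O(\log n/n)$. The risk is thus at most $3Lm^{-2s}+Cm^2\log n/n$. Take $m$ of order $(n/\log n)^{1/(2s+2)}$.

*Theorem 2.4.* The Fourier transform of $\widehat S_m-S$ is $(\mathbf 1_{[-m,m]}\widehat\psi/g^*-p^*)/(it)$, where $p^*$ denotes the characteristic function of $T_1$. Hence

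$$\mathbb E\|\widehat S_m-S\|^2=\frac1\pi\int_m^\infty\frac{|p^*|^2}{t^2}dt+\frac1{\pi n}\int_0^m\frac{1-|p^*g^*|^2}{t^2|g^*|^2}dt. \tag{4.5}$$

We have $\int_0^\infty(1-|p^*g^*|^2)t^{-2}dt=\frac\pi2\mathbb E|Z_1-Z_2|=O(\log n)$. For the noises of Theorem 2.1, the range $t\le t_1$ therefore contributes $O(\log n/n)$.

For (i), take $m=n^{1/(2s+2)}$ and the profile $w_{m,\gamma}$ of (2.4). The first term of (4.5) is at most $L/n$. The range $[t_1,m]$ contributes at most

$$\frac{\log m}{(1-\gamma)^2\pi^2n\Delta}\int_{t_1}^m\frac{(1+t)(m+t)}{(m-1)t^2}dt\sim\frac{(\log m)^2}{(1-\gamma)^2\pi^2n\Delta}.$$

Letting $\gamma\to0$ gives the upper bound.

For (ii), take $m=n$. The first term of (4.5) is at most $1/(\pi n)$, and the second is $O((\log n)^2/n)$ by (2.5). □

### 4.3. A van Trees inequality on ellipsoids

Let $\Theta=\{\theta\in\mathbb R^N:\sum_j\alpha_j\theta_j^2\le1\}$, with $\alpha_j>0$. Consider a model whose likelihood ratio $\mathcal L_\theta$ with respect to $\theta=0$ is a polynomial in $\theta$ with bounded coefficients, and is bounded away from zero on $\Theta$. Write $I_j(\theta)=\mathbb E_\theta(\partial_j\log\mathcal L_\theta)^2$.

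**Lemma 4.1.** *For each $0<\gamma<1/2$ there is $\delta=\delta(\gamma)>0$ with the following property. Let $\sigma_j>0$ satisfy $\sum_j\alpha_j\sigma_j\le1-2\gamma$ and $\max_j\alpha_j\sigma_j\le\delta$. Then there is a prior on $\Theta$ under which, for each $j$, each affine function $F$ and each estimator $\widehat F$,*

$$\mathbb E\big(\widehat F-F(\theta)\big)^2\ge\frac{(\partial_jF)^2}{\mathbb E I_j(\theta)+(1+\gamma)/\sigma_j}.$$

*Proof.* Let $\pi_0$ be the density of $\bigotimes_j\mathcal N(0,\sigma_j)$, and let $B(\theta)=\sum_j\alpha_j\theta_j^2$. Take a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1-\gamma]$ and to $0$ on $[1,\infty)$. The prior is $\pi_1=\pi_0\chi(B)^2/z$, where $z$ is the normalizing constant.

Under $\pi_0$ we have $\operatorname{Var}B\le2\delta$. Chebyshev's inequality gives $z\ge1-2\delta/\gamma^2$. For $\delta$ small enough, the prior information then satisfies

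$$4\int(\partial_j\sqrt{\pi_1})^2\le\frac1z\Big(\sigma_j^{-1/2}+4\|\chi'\|_\infty\alpha_j\sigma_j^{1/2}\Big)^2\le\frac{(1+4\|\chi'\|_\infty\delta)^2}{z\sigma_j}\le\frac{1+\gamma}{\sigma_j}.$$

We may assume that the risk is finite. Integration by parts gives $\mathbb E[(\widehat F-F)\,\partial_j\log(\pi_1\mathcal L_\theta)]=\partial_jF$. The second moment of $\partial_j\log(\pi_1\mathcal L_\theta)$ is the sum of $\mathbb EI_j(\theta)$ and the prior information. The Cauchy–Schwarz inequality concludes, as in Gill and Levit [1995]. □

### 4.4. A lower bound for all noises in $\mathcal A(\Delta)$

Fix $0<\gamma<1/4$ and a large $D$. In this subsection and the next, constants may depend on $D$ and $\gamma$ unless stated otherwise.

Let $D'=D+2|J|+2$. Let $p^\circ$ be the uniform density on $[-|J|-1,D+|J|+1]$, convolved with a fixed smooth density supported by $[-1,1]$. Then $p^\circ=1/D'$ on $[-|J|,D+|J|]$, and $|p^\circ|_s\le CD^{-1/2}$ with $C$ independent of $D$.

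Let $\rho$ be smooth, with $\mathbf 1_{[1,D-1]}\le\rho\le\mathbf 1_{[0,D]}$. Enumerate as $\phi_j$ the functions $\sqrt{2/D}\cos(\tau v)$ and $\sqrt{2/D}\sin(\tau v)$, for $\tau\in\frac{2\pi}D\{1,2,\dots\}$. Write $\tau_j$ for the frequency of $\phi_j$, and put $\widetilde\phi_j=-\phi_j'/\tau_j$. Both families are orthonormal on $[0,D]$. Define

$$h_j=\frac{(\rho\widetilde\phi_j)'}{\tau_j}=\rho\phi_j+\frac{\rho'\widetilde\phi_j}{\tau_j},\qquad K=\{j:m_0<\tau_j\le m_1\},\qquad \mathcal I_K(g)=\sum_{j\in K}\|g\star h_j\|^2,$$

where $\star$ denotes convolution and $m_0\to\infty$ with $n$.

**Lemma 4.2.** *(i) Uniformly in $g\in\mathcal A(\Delta)$ and in $m_1$, $\ \mathcal I_K(g)\le D\Delta+o(1)$.*

*(ii) Let $s>1/2$. Suppose that $\sigma_j>0$, $\sum_K\tau_j^{2s}\sigma_j\le(1-3\gamma)L$ and $\max_K\tau_j^{2s}\sigma_j\to0$. For $D$ large enough, and then $n$ large enough,*

$$\frac{(1-5/D)^2}{1+\gamma}\cdot\frac{\big(\sum_K\tau_j^{-\nu}\big)^2}{nD'\,\mathcal I_K(g)+\sum_K1/\sigma_j} \tag{4.6}$$

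*is a lower bound for $R_n(g,s,L)$ if $\nu=0$, and for $\overline R_n(g,s,L)$ if $\nu=1$. This holds uniformly in $g\in\mathcal A(\Delta)$ and for $s$ in compact subsets of $(1/2,\infty)$.*

*Proof.* (i) For $u\in\mathbb L^2(\mathbb R)$, Bessel's inequality gives

$$\sum_j\|u\star(\rho\phi_j)\|^2\le\iint u(y-v)^2\rho(v)^2\,dv\,dy\le D\|u\|^2 .$$

For $u=g-g_0$ the bound is $D\Delta$. For $u=g_0$ the series converges, so its part over $K$ tends to zero. The same argument bounds $\sum_K\|g\star(\rho'\widetilde\phi_j)\|^2/\tau_j^2$ by $C\|g\|^2/m_0^2$. The triangle inequality proves (i).

(ii) Consider $p_\theta=p^\circ+\sum_K\theta_jh_j$ on the ellipsoid $\sum_K\tau_j^{2s}\theta_j^2\le(1-\gamma)L$. The perturbation has integral zero and is supported by $[0,D]$. By the Cauchy–Schwarz inequality, its supremum norm is $O(m_0^{1/2-s})$. For large $n$, $p_\theta$ is therefore a density with $\mathbb E|T_1|\le\log n$.

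To bound its Sobolev seminorm, write $\sum_K\theta_j\widetilde\phi_j/\tau_j=\sum_\tau a_\tau e^{-i\tau v}$, where $\tau$ runs over the frequencies $\pm\tau_j$. Then

$$D\sum_\tau|\tau|^{2s+2}|a_\tau|^2=\sum_K\tau_j^{2s}\theta_j^2,\qquad |t|^s|(p_\theta-p^\circ)^*(t)|=\Big|\sum_\tau|t|^{s+1}a_\tau\rho^*(t-\tau)\Big| .$$

If $|t|^{s+1}$ is replaced by $|\tau|^{s+1}$, the last sum becomes the Fourier transform of $\rho\sum_\tau|\tau|^{s+1}a_\tau e^{-i\tau v}$. This function has squared norm at most $(1-\gamma)L$. The error due to the replacement is at most

$$C\sum_\tau|\tau|^s|a_\tau|\,(1+|t-\tau|)^{s+1}|\rho^*(t-\tau)| .$$

As $\rho^*$ decays rapidly, the Cauchy–Schwarz inequality bounds the $\mathbb L^2$ norm of this error by $C(\sum_\tau|\tau|^{2s}|a_\tau|^2)^{1/2}=O(1/m_0)$. Thus

$$|p_\theta|_s\le|p^\circ|_s+\sqrt{(1-\gamma)L}+o(1)\le\sqrt L$$

for large $D$ and $n$.

On $[0,D]+J$, which contains the support of $g\star h_j$, we have $g\star p_\theta\ge(1-o(1))/D'$. Hence

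$$I_j(\theta)=n\int\frac{(g\star h_j)^2}{g\star p_\theta}\le(1+\gamma)\,nD'\|g\star h_j\|^2 .$$

For $\nu=0$, take $F_j(\theta)=\int_0^Dp_\theta\phi_j$. For $\nu=1$, take $F_j(\theta)=\int_0^DS_\theta\widetilde\phi_j$, where $S_\theta=S^\circ-\sum_K\theta_j\rho\widetilde\phi_j/\tau_j$ is the survival function of $p_\theta$. In both cases $|\partial_jF_j|\ge(1-5/D)\tau_j^{-\nu}$ for large $n$.

By Bessel's inequality, the loss dominates the sum of the squared errors on the $F_j$. Apply Lemma 4.1 with $\alpha_j=\tau_j^{2s}/((1-\gamma)L)$ and sum over $j$. The inequality $\sum x_j^2/y_j\ge(\sum x_j)^2/\sum y_j$ gives (4.6). □

### 4.5. Lower bounds in Theorems 2.2, 2.3 and 2.4

There are two basis functions for each frequency. The sums over $K$ below are thus equivalent to $D/\pi$ times the corresponding integrals.

*Theorem 2.2.* Take $m$ as in (2.3), $m_0=\sqrt m$, $m_1=m$, and

$$\sigma_j=(1-4\gamma)\frac{\pi(s+1)L}{Dm^{s+1}}\,\tau_j^{-s}.$$

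Then $\sum_K\tau_j^{2s}\sigma_j\to(1-4\gamma)L$, and each term is $O(1/m)$. Moreover

$$|K|\sim\frac{Dm}\pi,\qquad\sum_K\frac1{\sigma_j}\sim\frac{D^2m^{2s+2}}{(1-4\gamma)\pi^2(s+1)^2L}=\frac{D^2n\Delta}{(1-4\gamma)s}.$$

Insert these estimates and Lemma 4.2 (i) in (4.6). Let $n\to\infty$, then $D\to\infty$, then $\gamma\to0$. The resulting asymptotic lower bound is

$$\frac{m^2/\pi^2}{n\Delta(1+1/s)}=(s+1)Lm^{-2s}=r_n(\Delta).$$

*Theorem 2.3 (ii).* Fix $\gamma$ and $D$, and put $N=n/\log n$. There are at least $c\log n$ powers of two between $N^{1/(2s_1+2)}$ and $N^{1/(2s_0+2)}$. The associated bands $K=\{j:m/2<\tau_j\le m\}$ are disjoint. By Lemma 4.2 (i) applied to their union, each $g\in\mathcal A(\Delta)$ has a band with $\mathcal I_K(g)\le C/\log n$.

For this $m$, define $s\in[s_0,s_1]$ by $m^{2s+2}=N$. Take $\sigma_j=cm^{-2s-1}$ with $c$ small. Then (4.6) gives

$$R_n(g,s,L)\ge\frac{c\,m^2}{N+m^{2s+2}}=\frac c2\,N^{-s/(s+1)} .$$

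*Theorem 2.4 (i).* Take $m_0=\log n$, $m_1=(n/\log^3n)^{1/(2s+2)}$ and $\sigma_j=\tau_j(\log n)^2/n$. Then

$$\sum_K\tau_j^{2s}\sigma_j=O(1/\log n),\qquad\sum_K\frac1{\sigma_j}=O(n/\log n),\qquad\sum_K\frac1{\tau_j}\sim\frac{D\log n}{2\pi(s+1)}.$$

Use (4.6) with $\nu=1$ and pass to the limit as above. This completes the proofs of the three theorems. □

*The rates for uniform noise.* Since $g_0$ has bounded variation, $\|g_0\star h_j\|\le C/\tau_j$. On the band $(m/2,m]$ we get $\mathcal I_K(g_0)\le C/m$. With $m=n^{1/(2s+3)}$ and $\sigma_j=cm^{-2s-1}$, (4.6) has order $n^{-(2s+2\nu)/(2s+3)}$. The matching upper bounds follow from (4.3), (4.5) and $|g_0^*(t)|^{-2}\le1+t^2$.

### 4.6. Proof of Theorem 3.1

We may assume that $(\lambda_k)$ is not identically zero. Let $\mathcal Q$ be the set of densities $q$ on $[0,1)^d$ with $\sup q\le e^\varepsilon\inf q$. Let $\mathcal W$ be the convex hull of the sequences $(|c_k(q)|^2)_k$, $q\in\mathcal Q$. Let $\Sigma$ be the set of even nonnegative sequences with $\sum_k\alpha_k\sigma_k\le1$. Define

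$$\Phi(w,\sigma)=\sum_k\frac{\lambda_k\sigma_k}{1+nw_k\sigma_k}.$$

The set $\Sigma$ is convex and compact for the product topology. The function $\Phi$ is convex in $w$ and concave in $\sigma$. It is continuous in $\sigma$, because $\lambda_k/\alpha_k\to0$ makes the series converge uniformly. The minimax theorem (A.3) gives

$$V_n:=\inf_{w\in\mathcal W}\max_{\sigma\in\Sigma}\Phi(w,\sigma)=\max_{\sigma\in\Sigma}\inf_{w\in\mathcal W}\Phi(w,\sigma). \tag{4.7}$$

We show that noise multiplication achieves $V_n$, and that no protocol does substantially better.

*Step 1: $R_n^\times\le V_n$.* Let $w_k=\sum_l\pi_l|c_k(q_l)|^2$ be a finite convex combination with $\pi_l>0$ and $q_l\in\mathcal Q$. Extend $q_l$ periodically and put $b_l=\inf q_l$. Then $q_l/b_l$ takes its values in $[1,e^\varepsilon]$.

For a large integer $M$, cut $B=[0,M^2)^d$ into $M^d$ cubes of side $M$. Give each cube a type $l$, so that the proportion of type $l$ tends to $\pi_lb_l/\sum_{l'}\pi_{l'}b_{l'}$ as $M\to\infty$. With $z$ a normalizing constant, define

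$$z\,g(v)=\begin{cases}q_l(v)/b_l&\text{on the cubes of type }l,\\ \exp\big(-\varepsilon\lfloor\operatorname{dist}_\infty(v,B)\rfloor\big)&\text{outside }B.\end{cases}$$

This noise is $\varepsilon$-private. Indeed, $zg\in[1,e^\varepsilon]$ at all points within distance less than one of $B$. For two points outside $B$ at distance less than one from each other, the integer parts differ by at most one.

Call $y+[1,M)^d$ the core of the cube $y+[0,M)^d$. Let $E_l$ be the union of the cores of type $l$. Given $T_1=t$, the density of $Z_1$ at $v\in E_l$ is $q_l(v-t)/(b_lz)$. Since $E_l$ is a union of unit cubes,

$$\mathbb P(Z_1\in E_l)=\pi_l':=\frac{|E_l|}{b_lz},\qquad \mathbb E\big[\mathbf 1_{E_l}(Z_1)e^{2\pi ik\cdot Z_1}\big]=\pi'_l\,c_k(q_l)\,c_k(p).$$

The mass of $g$ outside $B$ tends to zero, so $\pi_l'\to\pi_l$. Given $\gamma>0$, for large $M$ and all $k$ we thus have

$$w_k':=\sum_l\pi_l'|c_k(q_l)|^2\ge \frac{w_k}{1+\gamma}.$$

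When $w_k>0$, the statistic

$$\widetilde c_k=\frac1{nw_k'}\sum_{j=1}^n\sum_l\mathbf 1_{E_l}(Z_j)\,\overline{c_k(q_l)}\,e^{2\pi ik\cdot Z_j}$$

has mean $c_k(p)$ and variance at most $1/(nw_k')$.

Take $\widehat c_k=\ell_k\widetilde c_k$, where $\ell$ is a real sequence with finite support contained in $\{k:w_k>0\}$. With $\sigma_k=|c_k(p)|^2$, which defines an element of $\Sigma$, the risk is at most

$$(1+\gamma)\Big\{\sum_k\lambda_k(1-\ell_k)^2\sigma_k+\sum_{k:\,w_k>0}\frac{\lambda_k\ell_k^2}{nw_k}\Big\}.$$

The infimum over $\ell$ of the expression in braces is $\Phi(w,\sigma)$. This expression is convex in $\ell$, and affine and continuous in $\sigma$. A second use of (A.3) gives $R_n^\times\le(1+\gamma)\max_\sigma\Phi(w,\sigma)$. As $\gamma$ and $w$ are arbitrary, $R_n^\times\le V_n$.

*Step 2: removing finitely many frequencies.* Fix $0<\gamma<1/2$ and let $\delta=\delta(\gamma)$ be as in Lemma 4.1. Let $\sigma$ attain the last maximum in (4.7). Choose $k_0\ge1$ with $\sum_{|k|>k_0}1/\alpha_k\le\gamma^2$, and put

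$$E=\{k:0<|k|\le k_0\}\cup\{k:\alpha_k\sigma_k>\delta\}.$$

The cardinality of $E$ is bounded independently of $n$ and of $(\lambda_k)$.

The densities $1+\tanh(\varepsilon/2)\cos(2\pi k\cdot t)$ belong to $\mathcal Q$. Averaging their sequences over $k\in E$ gives $w^E\in\mathcal W$ with $w_k^E\ge c$ on $E$. Since $\sigma_k\le1/\alpha_k$, every $w\in\mathcal W$ satisfies

$$V_n\le\Phi\big((1-\gamma)w+\gamma w^E,\sigma\big)\le\frac{\Phi(w,\sigma\mathbf 1_{E^c})}{1-\gamma}+\sum_{k\in E}\frac{\lambda_k}{\alpha_k+\gamma cn}.$$

The last sum is at most $C\delta_n$. As $\sum_k\lambda_k\sigma_k<\infty$, there is a finite symmetric set $K\subset E^c$, on which $\sigma_k>0$, such that

$$V_n\le\frac{\Phi(w,\sigma\mathbf 1_K)}{1-\gamma}+C\delta_n\qquad\text{for all }w\in\mathcal W. \tag{4.8}$$

*Step 3: an arbitrary protocol.* For each pair $\pm k$ in $K$, let $\phi_k$ and $\phi_{-k}$ be the functions $\sqrt2\cos(2\pi k\cdot t)$ and $\sqrt2\sin(2\pi k\cdot t)$. Consider $p_\theta=1+\sum_K\theta_k\phi_k$, where $\sum_K\alpha_k\theta_k^2\le1$. The Cauchy–Schwarz inequality gives

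$$\|p_\theta-1\|_\infty\le\sum_K|c_k(p_\theta)|\le\gamma .$$

In particular, $p_\theta\in\mathcal E$.

Given a protocol (3.1), put $q_i=Q_i(o,\cdot)/\int Q_i(o,t)dt$. These are random elements of $\mathcal Q$. The likelihood ratio of the output is $\mathcal L_\theta=\prod_i\langle p_\theta,q_i\rangle$, and it satisfies the conditions of Section 4.3. Differentiating $\mathbb E_0\mathcal L_\theta=1$ twice, we get

$$I_k(\theta)=-\mathbb E_\theta\,\partial_k^2\log\mathcal L_\theta=\mathbb E_\theta\sum_{i=1}^n\frac{\langle\phi_k,q_i\rangle^2}{\langle p_\theta,q_i\rangle^2}\le\frac1{(1-\gamma)^2}\,\mathbb E_\theta\sum_{i=1}^n\langle\phi_k,q_i\rangle^2 .$$

Use the prior of Lemma 4.1 with variances $(1-2\gamma)\sigma_k$. Under the joint law of $\theta$ and $o$, set

$$w_k=\frac1n\,\mathbb E\sum_{i=1}^n|c_k(q_i)|^2,\qquad k\in K.$$

In finite dimension, the mean of a bounded random vector lies in the convex hull of its range. So $(w_k)_{k\in K}$ is the restriction of some $w\in\mathcal W$. Moreover,

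$$\mathbb EI_k(\theta)+\mathbb EI_{-k}(\theta)\le\frac{2nw_k}{(1-\gamma)^2}\le\frac{1+\gamma}{1-2\gamma}\,2nw_k .$$

Apply Lemma 4.1 to each coordinate $\theta_k$, and use the convexity of $x\mapsto1/x$ within each pair $\pm k$. The Bayes risk of any estimator is then at least

$$\frac{1-2\gamma}{1+\gamma}\sum_K\frac{\lambda_k}{nw_k+1/\sigma_k}=\frac{1-2\gamma}{1+\gamma}\,\Phi(w,\sigma\mathbf 1_K).$$

Together with (4.8) and Step 1, this gives

$$R_n^{\rm all}\le R_n^\times\le V_n\le\frac{1+\gamma}{(1-\gamma)(1-2\gamma)}\,R_n^{\rm all}+C\delta_n. \tag{4.9}$$

Renaming $\gamma$ proves the first assertion.

*Step 4: the remainder.* For any $k$, the two densities $1\pm2x\cos(2\pi k\cdot t)$ with $x^2=1/(16(n+\alpha_k))$ belong to $\mathcal E$. Their $\chi^2$ divergence is at most $1/n$, and their $k$-th coefficients differ by $2x$. Le Cam's two-point bound shows that the risk is at least $c\lambda_kx^2$, even when the $T_i$ are observed. Hence $R_n^{\rm all}\ge c\delta_n$, and $R_n^\times=O(R_n^{\rm all})$.

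Finally, Parseval's identity gives $\sum_kw_k\le e^\varepsilon$ on $\mathcal W$. Fix a finite set $K$ and a sequence $\sigma\in\Sigma$ that is positive on $K$. By the Cauchy–Schwarz inequality,

$$V_n\ge\frac{\big(\sum_K\sqrt{\lambda_k}\big)^2}{e^\varepsilon n+\sum_K1/\sigma_k}.$$

If $\sum_k\sqrt{\lambda_k}=\infty$, it follows that $nV_n\to\infty$. If $(\lambda_k)$ is also bounded, then $\delta_n=O(1/n)=o(V_n)$. The limit now follows from (4.9). □

### 4.7. Proof of Corollary 3.2

The Laplace density $g_0$ satisfies (H) with $J=[0,1]$. Let $\eta=\tanh(\varepsilon/4)$. For $g\in\mathcal N(\eta,\Delta_\eta)$ and $|v-v'|<1$,

$$\frac{g(v)}{g(v')}\le e^{\varepsilon/2}\,\frac{1+\eta}{1-\eta}=e^\varepsilon .$$

Apply Theorem 2.1 to the profile (4.4) with $\Delta=\Delta_\eta$, $\gamma=1/2$ and $\omega(y)=(1+y)^{-2}$. We obtain $|g^*(t)|^2\ge c/m$ for $|t|\le2\pi m$.

Estimate $c_k(p)$ by $\widehat\psi(2\pi k)/g^*(2\pi k)$ for $|k|\le m$, and by zero otherwise. The risk is at most $Lm^{-2s}+Cm^2/n$. Take $m=n^{1/(2s+2)}$. □

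## Appendix

**Van der Corput's inequality** (Stein [1993], Chapter VIII). Let $\varphi$ be real and $C^2$ on a bounded interval, with $\varphi'$ monotone and $|\varphi'|\ge\lambda>0$. For every $C^1$ function $A$ on this interval,

$$\Big|\int Ae^{i\varphi}\Big|\le\frac3\lambda\Big(\sup|A|+\int|A'|\Big). \tag{A.1}$$

**Talagrand's inequality** (Klein and Rio [2005]; for this form, see the Appendix of Comte and Dion [2016]). Let $Z_i$ be i.i.d. and let $G=\sup_h|n^{-1}\sum_i(h(Z_i)-\mathbb Eh(Z_i))|$, where $h$ runs over a countable class. Assume that $\|h\|_\infty\le M$ and $\operatorname{Var}h(Z_1)\le v$ for all $h$, and that $\mathbb EG\le H$. Then, for universal constants $c$ and $C$,

$$\mathbb E(G^2-4H^2)_+\le C\Big(\frac vn\,e^{-cnH^2/v}+\frac{M^2}{n^2}\,e^{-cnH/M}\Big). \tag{A.2}$$

**Minimax theorem** (Fan [1953]). Let $\mathcal W$ be convex, and let $\Sigma$ be a compact convex subset of a Hausdorff topological vector space. Let $\Phi:\mathcal W\times\Sigma\to\mathbb R$ be convex in its first argument, and concave and continuous in its second. Then

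$$\inf_{\mathcal W}\max_\Sigma\Phi=\max_\Sigma\inf_{\mathcal W}\Phi. \tag{A.3}$$
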